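# Good Lattices Are Bad for Consistent Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**—With dithered scalar quantization, consistent reconstruction of a signal oversampled by a factor $R$ has mean-squared error (MSE) of order $1/R^2$, against $1/R$ for least squares. We determine how this gain depends on the quantizer when a $K$-dimensional lattice with white quantization noise is used. For random frames with orthonormal blocks and $R\ge K$, the optimal MSE is set, to within universal constants, by the surface-to-volume ratio of the Voronoi cell. The recursion of Rangan and Goyal attains it after a start-up period. We then prove a reverse isoperimetric inequality for Voronoi cells. It implies that, for $R\ge K$ and every frame, the gain over least squares on a tight frame is at most a constant times $R$ times the space-filling loss. For the lattice with the smallest normalized second moment, the gain is at most of order $1+R/K$ for all $R\ge1$, and the recursion attains this order when $K$ is at most the signal dimension. Finally, for a Gaussian source at high resolution and random tight frames, no decoder approaches the rate-distortion bound unless $K/R\to\infty$.

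**Index Terms**—Consistent reconstruction, dithered quantization, frames, lattice quantization, reverse isoperimetric inequality.

## I. INTRODUCTION

Subtractive dither turns a quantizer into a source of independent noise, uniformly distributed over a quantizer cell. A linear decoder uses only the second moment of that cell. A consistent decoder also uses its boundary. There is therefore no reason for the two decoders to prefer the same quantizer.

Let $\Lambda\subset\mathbb R^K$ be a lattice with Voronoi cell $V$. Quantizing an overcomplete expansion of $x\in\mathbb R^r$ in blocks of length $K$, with subtractive dither, gives

$$y_j=A_jx+e_j,\qquad 0\le j\le m-1. \tag{1}$$

Each $A_j$ is a known $K\times r$ matrix, and the $e_j$ are independent and uniform on $V$. There are $n=mK$ samples, and the oversampling ratio is $R=n/r$. We measure an estimate by its MSE per component, $D=E\|x-\hat x\|^2/r$.

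Throughout, the lattice is *white*, meaning that $E\,e_je_j'=\sigma^2I$. Its normalized second moment is $G=\sigma^2/|V|^{2/K}$, and its space-filling loss is $\frac12\log(2\pi eG)$. The cubic lattice is white, and so is a lattice that minimizes $G$ in its dimension [11]. We call the latter an *optimal lattice*. Least squares on a unit-norm tight frame gives $D=\sigma^2/R$ for every white lattice.

For $K=1$, Rangan and Goyal [1] introduced a simple recursion whose MSE is almost $O(1/R^2)$. In Section V of their paper they describe its extension to lattices. They suggest that the two improvements work together: consistency supplies the rate $1/R^2$, and it also speeds the approach to the rate-distortion bound as $K$ grows.

This raises a question that does not seem to have been studied. *Which property of the lattice determines the constant in the $1/R^2$ law, and can a lattice be good for quantization and for consistent reconstruction at once?*

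We show that the property is large surface area, and that it is incompatible with a small second moment.

In what follows, $c$ and $C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. Logarithms are natural. We write $|\cdot|$ for the volume of a body or the area of a facet, and a prime for transposition.

### A. Summary of Contribution

Define the *effective half-step* of the lattice by

$$\delta=K|V|/|\partial V|. \tag{2}$$

For the cubic lattice this is half the step size. Let $G_K^\circ$ be the normalized second moment of a $K$-dimensional ball, and put

$$\gamma=1+\frac K2\log\frac{G}{G_K^\circ}. \tag{3}$$

The cubic lattice has $\gamma\asymp K$, and an optimal lattice has $\gamma\asymp1$.

First, take $K\le r$, random blocks with orthonormal rows, and $R\ge K$. After a start-up period the recursion has $D\asymp\delta^2/R^2$, and no estimator does better in order (Theorems 1 and 2).

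Second, every white lattice satisfies $\delta^2\ge cK\sigma^2/\gamma$. A stronger form of this inequality (Theorem 3) gives $D\ge cK\sigma^2/(\gamma R^2)$ for $R\ge K$, for every estimator and every frame whose rows have mean squared norm at most one. This is sharp for every $K$ and every order of $\gamma$ between $1$ and $K$.

Third, for an optimal lattice with $K\le r$, the best MSE over all such frames and estimators is

$$D\asymp\frac{\sigma^2}{R+R^2/K}$$

after start-up (Corollary 2). The hard bounds thus gain only a constant factor until $R$ passes $K$. Beyond that point the optimal lattice is *worse* than a scalar quantizer of the same noise power by a factor of order $K$.

Fourth, with entropy coding of a Gaussian source and random tight frames, every decoder stays at least $cR/(R+K)$ nats per component above the rate-distortion bound (Theorem 4).

### B. Related Work

The $1/R^2$ law originates in [2], [3]. Powell [4] proved the exact order for the scalar recursion. Dimension-dependent bounds for fully consistent estimates appear in [5]–[7]. All of these results concern scalar quantizers or scalar noise.

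Zamir and Feder [8]–[10] analyzed oversampled dithered lattice quantization with linear decoding, where the lattice enters only through its second moment. Goyal [13] computed a constant excess rate for scalar quantizers with random thresholds. That result is the closest precedent for Theorem 4.

On the geometric side, Ball's reverse isoperimetric inequality [14] compares the surface area of a symmetric convex body, suitably positioned, with that of the cube. It does not improve as the second moment approaches that of the ball. Novaga and Song [15] recently showed that the Voronoi cell of a *random* lattice has asymptotically $\sqrt2$ times the surface area of the ball of equal volume. Theorem 3 is less precise in that case, but it applies to every white lattice, including the optimal one.

Sorting facets by their distance from the origin is an idea from Nazarov's work on Gaussian perimeter [16]. The form of Theorem 3 was suggested by the entropy bounds on the sensitivity of Boolean formulas in [17], [18]. The divergence of a polyhedral projection is used as in [19]. The bound on $\gamma$ for optimal lattices is due to Ordentlich [12].

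## II. THE LATTICE RECURSION AND ITS CONVERGENCE

For a closed convex set $B$, let $\Pi_B$ be the nearest-point map and let $\phi_B(y)=y-\Pi_B(y)$. When $A_j$ has orthonormal rows, the lattice recursion of [1] is

$$\hat x_{j+1}=\hat x_j+A_j'\,\phi_V(y_j-A_j\hat x_j). \tag{4}$$

It moves the estimate to the nearest point that is consistent with the latest block. For $K=1$, the map $\phi_V$ is soft thresholding. Write $D_j=E\|x-\hat x_j\|^2/r$.

*Assumption 1:*

a) $K\le r$, and each $A_j$ is uniformly distributed over the $K\times r$ matrices with orthonormal rows.

b) The $A_j$, the $e_j$, and the initial error $x-\hat x_0$ are mutually independent.

**Theorem 1:** Under Assumption 1, $\|x-\hat x_j\|$ is nonincreasing. If $0<D_0\le\sigma^2$, then

$$\frac1{D_m}\ge\frac1{D_0}+\frac{R}{32\sigma^2},\qquad \frac1{\sqrt{D_m}}\ge\frac1{\sqrt{D_0}}+\frac{R}{68\,\delta}. \tag{5}$$

If $\sigma^2<D_0<\infty$, then $D_j\le\sigma^2$ as soon as $jK/r\ge32\log(D_0/\sigma^2)$.

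*Proof:* See Appendix A. □

After start-up, the recursion therefore has $D\le C\min(\sigma^2/R,\ \delta^2/R^2)$. It is never worse in order than least squares. It obeys the $1/R^2$ law for every white lattice, with $\delta$ in the role of the scalar noise bound.

## III. BAYESIAN LOWER BOUNDS AND OPTIMALITY

We first record some geometry. A facet $F$ of $V$ has a unit outer normal $\nu_F$ and lies at distance $\tau_F$ from the origin. The vector $2\tau_F\nu_F$ belongs to $\Lambda$. Since $F=V\cap(V+2\tau_F\nu_F)$, the facet is symmetric about the point $\tau_F\nu_F$.

Put $\alpha_F=|F|/|V|$, so that $\sum_F\alpha_F=K/\delta$. The divergence theorem, applied to linear fields, gives

$$\sum_F\alpha_F\tau_F\,\nu_F\nu_F'=I,\qquad \sum_F\alpha_F\tau_F=K. \tag{6}$$

Thus $\delta$ is a weighted harmonic mean of the $\tau_F$. Whiteness gives $\tau_F\ge\sigma$, because $|\nu_F'e_j|\le\tau_F$. Hence $\delta\ge\sigma$.

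Facets close to the origin are weighted more heavily by

$$N=\sigma^2\sum_F\frac{\alpha_F}{\tau_F}.$$

Let $\rho$ be the radius of the ball of volume $|V|$. Then $G/G_K^\circ=(K+2)\sigma^2/\rho^2\ge1$. The Cauchy–Schwarz and isoperimetric inequalities give

$$K\sigma^2/N\le\delta^2\le\rho^2\le(K+2)\sigma^2. \tag{7}$$

*Assumption 2:*

a) $x$ is Gaussian with mean zero and covariance $PI$, where $P\ge\sigma^2$, and is independent of the noise.

b) The $A_j$ are deterministic or independent of $x$ and the noise, $\sum_j\|A_j\|_{\rm Frob}^2\le n$, and $R\ge1$.

**Theorem 2:** Under Assumption 2, every estimator satisfies

$$D\ge\frac{cK\sigma^2}{N\,R(R+K)}.$$

If each $A_j$ has orthonormal rows, then

$$D\ge\frac{c\,\delta^2}{R(R+K)}.$$

*Proof:* See Appendix B. □

The same bounds hold for the worst-case MSE over $x$. For $R\ge K$, the second bound matches Theorem 1.

Both $\delta$ and $N$ depend on the facets of $V$, which are unknown for optimal lattices in high dimensions. Our main result controls them by the second moment alone.

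**Theorem 3 (Reverse Isoperimetric Inequality):** Every white lattice, in every dimension, satisfies

$$N\le C\gamma.$$

In particular, $\delta^2\ge cK\sigma^2/\gamma$.

*Proof:* See Appendix C. □

The quantity $\frac K2\log(2\pi eG_K^\circ)$ is positive, and by Stirling's formula

$$\tfrac K2\log(2\pi eG_K^\circ)=\tfrac12\log K+O(1). \tag{8}$$

Hence $\gamma\le CK\log(2\pi eG)$, and Theorems 2 and 3 give the following.

**Corollary 1:** Under Assumption 2 with $R\ge K$, every estimator satisfies

$$D\ge\frac{cK\sigma^2}{\gamma R^2}\ge\frac{c'\sigma^2}{R^2\log(2\pi eG)}$$

for a universal constant $c'>0$.

In words, consistency can improve on $\sigma^2/R$ by at most a constant times the oversampling ratio times the space-filling loss.

**Corollary 2:** Let $\Lambda$ be an optimal lattice. Under Assumption 2, every estimator has $D\ge c\sigma^2/(R+R^2/K)$. If Assumption 1 also holds and $R\ge2+64\log(P/\sigma^2)$, then (4) started at $\hat x_0=0$ has $D\le C\sigma^2/(R+R^2/K)$.

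*Proof:* For the upper bound, start-up uses at most half of the samples, and we apply (5) and (7) to the rest. The lower bound follows from Theorems 2 and 3 once we know that $\gamma\le C$.

That fact is from [12], and we recall its proof. For $K\le2$, compare with $\mathbb Z^K$. For $K\ge3$, take a lattice with $|V|=1$ and a centered ball $B$ of volume $a$. Then

$$\Pr(e_j\in B)=\int_B\frac{dz}{1+\#\{\lambda\in\Lambda\setminus\{0\}:z+\lambda\in B\}}.$$

Over a random lattice the count has mean $a$, by Siegel's mean value theorem [20]. By Jensen's inequality, the probability has mean at least $a/(1+a)$. So some lattice has

$$E\|e_j\|^2\le\rho^2\int_0^\infty\frac{du}{1+u^{K/2}}=\rho^2\,\frac{2\pi/K}{\sin(2\pi/K)}.$$

The optimal lattice therefore has $G/G_K^\circ\le1+C/K$. □

## IV. AN EXTREMAL EXAMPLE

Theorem 3 and the first bound of Corollary 1 are sharp over the whole range of $\gamma$.

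Fix $1\le J\le K$. Let $\Lambda$ be the product of $J$ scalar lattices and an optimal lattice of dimension $K-J$, all scaled to noise variance $\sigma^2$. The product is white. Each scalar factor contributes $1/3$ to $N$, so $N\ge J/3$.

The quantity $\frac K2\log(2\pi eG)$ is additive over such products. Together with (8) and the bound on $\gamma$ for the optimal factor, this gives $\gamma\le CJ$. Theorem 3 now shows that

$$N\asymp\gamma\asymp J.$$

Next, put all the energy of the frame on the scalar factors. In each $A_j$, let the corresponding $J$ rows be independent uniform directions of norm $\sqrt{K/J}$, and let the other rows vanish. Assumption 2b) holds for $R\ge1$.

After rescaling, this is a scalar problem with oversampling ratio $RJ/K$ and noise bound $\sigma\sqrt{3J/K}$. For all large $R$, Theorem 1 gives

$$D\le\frac{CK\sigma^2}{JR^2},$$

which matches Corollary 1.

## V. IMPLICATIONS FOR SOURCE CODING

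A larger MSE does not by itself make a lattice a worse source code, since the rate may be smaller as well. We therefore compare the whole system with the rate-distortion bound.

Let $K$ divide $r$, and let $R$ be a positive integer. Let the matrix $A$ formed from the blocks $A_j$ be a stack of $R$ independent, uniformly distributed $r\times r$ orthogonal matrices. This is a tight frame, with $A'A=RI$. Let $x$ be as in Assumption 2a).

Ideal joint entropy coding, conditioned on $A$ and the dither, uses $H=I(x;y\mid A)/r$ nats per source component [8]. A decoder with MSE $D$ has *excess rate*

$$\varepsilon=H-\tfrac12\log(P/D).$$

**Theorem 4:** In this setting, for every white lattice:

a) every decoder has $\varepsilon\ge cR/(R+K)$;

b) if $R\ge K$, then inverting the first basis and running (4) on the remaining samples gives $\varepsilon\le C$;

c) the best linear decoder has $\varepsilon\le\frac R2\log(2\pi eG)$.

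*Proof:* See Appendix D. □

Part c) is the bound of Zamir and Feder [9], [10], included for comparison. For an optimal lattice it is $O(R\log(2K)/K)$.

Part b) confirms the benefit of consistency anticipated in [1], since the excess rate stays bounded as $R$ grows. Part a) limits the benefit of a larger lattice dimension. As long as $K\le R$, no choice of white lattice changes the best excess rate by more than a constant factor. When $K>R$ and the lattice is optimal, no decoder improves on the excess rate of the linear one by more than a factor of order $\log(2K)$.

## VI. CONCLUSION

At high oversampling, the figure of merit of a white lattice for consistent reconstruction is the surface area of its cell. A cell whose second moment is close to that of a ball must have small surface area. Granular gain and the gain from consistency therefore compete, and for optimal lattices the $1/R^2$ regime begins only at $R\asymp K$.

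Several points remain open. For general lattices our upper and lower bounds need not match when $R<K$. Our upper bounds use random frames with $K\le r$, so Fourier frames are covered only by Theorem 2 and the lower bounds derived from it. A logarithmic gap separates parts a) and c) of Theorem 4 for optimal lattices. Finally, our constants are too crude to rank particular low-dimensional lattices.

## APPENDIX A
## PROOF OF THEOREM 1

In the appendices, $e$ is uniform on $V$. The following lemma drives both this proof and that of Theorem 3. It rests on the central symmetry of the facets.

**Lemma 1:** Let $\mathcal F$ be a set of facets of $V$ closed under $F\mapsto-F$, and let
$$B=\{z:\nu_F'z\le\tau_F\text{ for all }F\in\mathcal F\}.$$
Let $Z$ be spherically symmetric, integrable, and independent of $e$. Then

$$E\operatorname{div}\phi_B(e+Z)\ge\frac12\sum_{F\in\mathcal F}\alpha_F\,E\min(|Z_1|,\tau_F).$$

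*Proof:* The map $\phi_B$ is odd, monotone, and 1-Lipschitz. By the divergence theorem, the left side equals

$$\sum_F\alpha_F\,E\,\nu_F'\phi_B(e_F+Z),$$

where the sum is over all facets of $V$ and $e_F$ is uniform on $F$.

Fix $F$ and drop the subscripts. Write $e_F+Z=(\tau+\zeta)\nu+u$, with $\zeta=\nu'Z$ and $u\perp\nu$. Condition on $|\zeta|=b$. The sign of $\zeta$ is then uniform and independent of $u$. Moreover, $u$ is symmetric, because $F-\tau\nu$ is.

It follows that
$$f(a)=E\big[\nu'\phi_B(a\nu+u)\ \big|\ |\zeta|=b\big]$$
is odd, nondecreasing, and 1-Lipschitz. The conditional contribution of $F$, before weighting by $\alpha_F$, is

$$\tfrac12[f(\tau+b)+f(\tau-b)]=\tfrac12[f(b+\tau)-f(b-\tau)]\ge0.$$

If $F\in\mathcal F$, then $\nu'\Pi_B\le\tau$, so $f(b+\tau)\ge b$. Also $f(b-\tau)\le\max(b-\tau,0)$. The contribution is then at least $\frac12\min(b,\tau)$. □

Let $w=x-\hat x_j$, $Z=A_jw$, $Y=e_j+Z$, and $W=\phi_V(Y)$. Since $e_j\in V$, we have $W'(\Pi_VY-e_j)\ge0$, that is, $W'Z\ge\|W\|^2$. Therefore

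$$\|w\|^2-\|x-\hat x_{j+1}\|^2=2W'Z-\|W\|^2\ge W'Z\ge\|W\|^2. \tag{9}$$

This proves monotonicity. We now condition on $w$, put $t=\|w\|^2/r$, and bound the expected decrease in two ways.

*First bound.* The vector $Z$ is distributed as the first $K$ coordinates of a uniform point on the sphere of radius $\|w\|$ in $\mathbb R^r$. Let $\tilde Z$ be the first $K$ coordinates of a uniform point in the corresponding ball. The divergence theorem on that ball gives

$$E\,W'Z=t\,E\operatorname{div}\phi_V(e+\tilde Z).$$

Write $|\tilde Z_1|=\sqrt t\,\zeta$. Then $E\zeta^2=r/(r+2)\in[1/3,1]$ and $E\zeta^4\le3(E\zeta^2)^2$. Hölder's inequality gives $E\zeta\ge1/3$, so

$$E\min(\zeta,1)\ge E\zeta-\tfrac14E\zeta^2\ge\tfrac1{12}.$$

Apply Lemma 1 with $B=V$, and use $\tau_F\ge\sigma$:

$$E\,W'Z\ge\frac{Kt}{24\delta}\min(\sqrt t,\sigma)\ge\frac{K\sigma}{24\delta}\,\frac{t^{3/2}}{\sqrt{\sigma^2+t}}. \tag{10}$$

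*Second bound.* Let $\lambda$ be the lattice point nearest to $Y$. Then $Y-\lambda$ is uniform on $V$, so

$$E\big(\|Y\|^2-\|Y-\lambda\|^2\big)=E\|Z\|^2=Kt,\qquad E\|\lambda\|^2\le4K(\sigma^2+t).$$

Since $\Pi_VY\in V$, we have $2\lambda'\Pi_VY\le\|\lambda\|^2$. Hence $\|Y\|^2-\|Y-\lambda\|^2\le2W'\lambda$. The Cauchy–Schwarz inequality now gives

$$E\|W\|^2\ge\frac{Kt^2}{16(\sigma^2+t)}. \tag{11}$$

The right sides of (10) and (11) are convex in $t$. With $h=K/r$, Jensen's inequality and (9) give

$$D_{j+1}\le D_j-h\max\left\{\frac{D_j^2}{16(\sigma^2+D_j)},\ \frac{\sigma D_j^{3/2}}{24\delta\sqrt{\sigma^2+D_j}}\right\}.$$

If $D_j>\sigma^2$, then $D_{j+1}\le(1-h/32)D_j$. This proves the start-up claim. If $D_j\le\sigma^2$, then

$$D_{j+1}\le D_j\Big(1-\frac{hD_j}{32\sigma^2}\Big),\qquad D_{j+1}\le D_j\Big(1-\frac{h\sqrt{D_j}}{34\delta}\Big).$$

So each step increases $1/D_j$ by at least $h/(32\sigma^2)$, and $1/\sqrt{D_j}$ by at least $h/(68\delta)$. Since $mh=R$, we obtain (5). □

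## APPENDIX B
## PROOF OF THEOREM 2

We bound the information carried by one block in terms of the surface of the cell.

**Lemma 2:** Let $M$ be a $K\times r$ matrix, and let $g$ be a standard Gaussian vector independent of $e$. Put $b=\sum_F\alpha_F\|M'\nu_F\|$. Then, for a universal constant $C_0$,

$$I(g;Mg+e)\le C_0(b+b^2).$$

*Proof:* The density of $Mg+e$ is $p/|V|$, where $p(y)=\Pr(y-Mg\in V)$. Let $\mu(u)=|\{p>u\}|/|V|$, so that $\int_0^1\mu=1$. The mutual information is

$$-\frac1{|V|}\int p\log p=\int_0^1\mu(u)\Big(\log\frac1u-1\Big)du=\int_0^1(\mu(u)-1)\log\frac1u\,du. \tag{12}$$

Let $\mathcal E$ be the image of the unit ball under $M$, and let $\bar\Phi$ be the standard Gaussian tail function. If $a\ge0$ and $y\notin V+a\mathcal E$, a separating hyperplane shows that $p(y)\le\bar\Phi(a)$.

By the Brunn–Minkowski inequality, $\log|V+a\mathcal E|$ is concave in $a$. Its derivative at zero is $b$ [21]. Therefore

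$$\mu(\bar\Phi(a))\le\exp(ab),\qquad a\ge0.$$

In particular, the last integrand in (12) is nonpositive for $u\ge1/2$. If $b\le1$, then $\exp(ab)-1\le ab\exp(a)$. Substituting $u=\bar\Phi(a)$ bounds (12) by $C_0b$.

If $b>1$, let $k=\lceil b^2\rceil$, and write $Mg$ as a sum of $k$ independent copies $Z^{(i)}$ of $Mg/\sqrt k$. Adding them to $e$ one at a time, the $i$th copy increases the differential entropy by

$$I\big(Z^{(i)};e+Z^{(1)}+\dots+Z^{(i)}\big)\le I\big(Z^{(i)};e+Z^{(i)}\big)\le C_0b/\sqrt k.$$

The total is at most $C_0b\sqrt k\le C_0(b+b^2)$. □

Set $\delta_*^2=K\sigma^2/N$ for the first bound of the theorem, and $\delta_*=\delta$ for the second. Put

$$t=\frac{\delta_*^2}{3R(R+K)}.$$

By (7), $t\le\sigma^2\le P$. We may therefore write $x$ as the sum of an $\mathcal N(0,tI)$ vector and an independent Gaussian vector. Revealing the latter can only help the estimator, so it suffices to treat $x\sim\mathcal N(0,tI)$.

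Condition on the frame, and let $b_j=\sqrt t\sum_F\alpha_F\|A_j'\nu_F\|$. If $A_j$ has orthonormal rows, then $b_j=\sqrt t\,K/\delta$. In general, the Cauchy–Schwarz inequality and (6) give

$$b_j^2\le t\Big(\sum_F\frac{\alpha_F}{\tau_F}\Big)\Big(\sum_F\alpha_F\tau_F\|A_j'\nu_F\|^2\Big)=\frac{tN}{\sigma^2}\|A_j\|_{\rm Frob}^2.$$

In either case, the average of $b_j^2$ over $j$ is at most

$$\beta^2=\frac{tK^2}{\delta_*^2}=\frac{K^2}{3R(R+K)}.$$

The blocks are conditionally independent given $x$, and $m/r=R/K$. Lemma 2 therefore gives

$$\frac1rI(x;y)\le\frac1r\sum_jI(x;y_j)\le C_0\frac RK(\beta+\beta^2)\le C_0. \tag{13}$$

The Gaussian rate-distortion inequality $I(x;y)\ge\frac r2\log(t/D)$ [22] now yields $D\ge t\exp(-2C_0)$. □

## APPENDIX C
## PROOF OF THEOREM 3

The idea is to measure how far $e$ is from being spherically symmetric. A small second moment bounds this distance from above. Facets at distance $\tau$ contribute to it when $e$ is smoothed at scale $1/\tau$, and the contributions of different scales add.

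Since $\tau_F\ge\sigma$, (6) gives $N\le K$. We may thus assume that $K\ge128$ and $\gamma\le K$. Scale the lattice so that $\rho^2=K$. Then

$$\sigma^2=\frac K{K+2}\exp\frac{2(\gamma-1)}K\in[1/3,\,8],$$

so $\tau_F\ge1/2$ for all $F$. It suffices to show that $\sum_F\alpha_F/\tau_F\le C\gamma$.

Let $g$ be a standard Gaussian vector in $\mathbb R^K$, independent of $e$. Let $p_t$ be the density of $Y=e+\sqrt t\,g$. Define

$$\mathcal J(t)=E\big\|\text{component of }\nabla\log p_t(Y)\text{ orthogonal to }Y\big\|^2.$$

**Lemma 3:** $\int_0^\infty\mathcal J(t)\,dt\le6\gamma$.

*Proof:* Let $\xi(z)=(\|z\|/\rho)^K$. Then $q(z)=|V|^{-1}(1+\xi(z))^{-2}$ is a radial probability density. Write $\xi=\xi(e)$.

Since $\Pr(\xi\le a)\le a$, we have $E\log(1+1/\xi)\le2\log2$. By Jensen's inequality, $E\log\xi\le\gamma-1$. Hence the relative entropy satisfies

$$\mathrm{KL}(p_0\|q)=2E\log(1+\xi)\le2\gamma-2+4\log2\le3\gamma.$$

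Let $\bar p_t$ be the average of $p_t$ over rotations. Among radial densities, $\bar p_t$ minimizes $\mathrm{KL}(p_t\|\cdot)$. Gaussian smoothing preserves radial symmetry and does not increase relative entropy. Writing $h$ for differential entropy, we obtain

$$0\le h(\bar p_t)-h(p_t)=\mathrm{KL}(p_t\|\bar p_t)\le3\gamma.$$

The density $\bar p_t$ also evolves by the heat equation. By de Bruijn's identity [22], the derivative of $h(\bar p_t)-h(p_t)$ is half the difference of the two Fisher informations.

The Cauchy–Schwarz inequality on each sphere shows that the Fisher information of $\bar p_t$ is at most the radial part of that of $p_t$. The derivative is therefore at most $-\mathcal J(t)/2$. Integrating proves the lemma. □

**Lemma 4:** For $1/(32K)\le t\le2^{-10}$ and $L=1/(32\sqrt t)$,

$$\mathcal J(t)\ge\frac1{16\sqrt t}\sum_{F:\ \tau_F\le L}\alpha_F-\frac{K2^{1-K}}t.$$

*Proof:* Let $B$ be the polyhedron of Lemma 1 for the facets with $\tau_F\le L$, and put $W=\phi_B(Y)$.

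The map $\phi_B$ is piecewise affine. Almost everywhere, its derivative is the orthogonal projection $\Gamma$ onto the span of the normals that are active at $\Pi_BY$, and $W=\Gamma W$. Let $d=\operatorname{rank}\Gamma=\operatorname{div}\phi_B(Y)$ and $\bar d=Ed$.

*Step 1: moment bounds.* The range of $\Gamma$ has a basis of $d$ lattice vectors, each of length at most $2L$. Round the coordinates of a point in this basis independently and without bias. The expected squared error is at most $L^2d$. So every point of the range lies within $L\sqrt d$ of some $\lambda\in\Lambda$ in the range.

For any such $\lambda$, the inequality $\|e\|\le\|e-\lambda\|$ implies $\|\Gamma e\|\le\|\Gamma e-\lambda\|$. Therefore

$$\|\Gamma e\|\le L\sqrt d. \tag{14}$$

Since $e\in B$, we have $\|W\|^2\le\sqrt t\,W'g$, as in (9). Gaussian integration by parts gives

$$E\|W\|^2\le\sqrt t\,E\,W'g=t\bar d. \tag{15}$$

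By (14), (15), and the Cauchy–Schwarz inequality, $E\,W'e\le L\sqrt t\,\bar d=\bar d/32$. Also $W'Y\ge0$, because $0\in B$. Thus

$$W'Y\ge0,\qquad E\,W'Y\le(1/32+t)\,\bar d. \tag{16}$$

*Step 2: a tangential test field.* On $\Omega=\{y:\|y\|^2\ge K/4\}$ define

$$T(y)=\phi_B(y)-\frac{\phi_B(y)'y}{\|y\|^2}\,y,$$

and set $T=0$ elsewhere. This field is tangent to all centered spheres, so integration by parts on $\Omega$ produces no boundary term. Moreover $\|T(Y)\|\le\|W\|$, and for $Y\in\Omega$,

$$\operatorname{div}T(Y)=d-\frac{\|\Gamma Y\|^2}{\|Y\|^2}-(K-1)\frac{W'Y}{\|Y\|^2}. \tag{17}$$

Let $\mathcal G$ be the event that $Y\in\Omega$ and $\|g\|^2\le4K$. Since $p_t\le1/|V|$, we have $\Pr(Y\notin\Omega)\le2^{-K}$. A Chernoff bound gives $\Pr(\|g\|^2>4K)\le2^{-K}$. Hence $E\,d\,1_{\mathcal G}\ge\bar d-K2^{1-K}$.

The difference of the first two terms in (17) is always nonnegative, since either $d\ge1$ or $\Gamma=0$. On $\mathcal G$, (14) gives $\|\Gamma Y\|^2\le(2L^2+8Kt)\,d$. That difference is then at least $(1-8L^2/K-32t)\,d$.

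The last term in (17) has magnitude at most $4W'Y$ on $\Omega$. Using (16), $L^2\le K/32$, and $t\le2^{-10}$, we get

$$E\operatorname{div}T(Y)\ge\Big(1-\frac{8L^2}K-36t-\frac18\Big)\bar d-K2^{1-K}\ge\frac{\bar d}2-K2^{1-K}.$$

*Step 3: conclusion.* Integration by parts gives $E\,T'\nabla\log p_t=-E\operatorname{div}T$. Since $T$ is tangential, expanding a square shows that for every $a>0$,

$$\mathcal J(t)\ge2a\,E\operatorname{div}T-a^2E\|T\|^2.$$

Take $a=1/(2t)$ and use (15). This gives

$$\mathcal J(t)\ge\frac{\bar d/4-K2^{1-K}}t.$$

Finally, $\tau_F\ge\sqrt t$ and $E\min(|g_1|,1)\ge1/2$. Lemma 1 therefore gives $\bar d\ge\frac{\sqrt t}4\sum_{\tau_F\le L}\alpha_F$. □

Now integrate Lemma 4 over its range of $t$, and apply Lemma 3. The error term integrates to $K2^{1-K}\log(K/32)\le1\le\gamma$. Hence

$$\sum_F\frac{\alpha_F}8\left(\frac1{32}\min\Big(1,\frac1{\tau_F}\Big)-\frac1{\sqrt{32K}}\right)_+\le7\gamma.$$

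Since $\tau_F\ge1/2$, we have $\min(1,1/\tau_F)\ge1/(2\tau_F)$. If $\tau_F^2\le K/512$, the term for $F$ is therefore at least $\alpha_F/(1024\tau_F)$. These facets contribute at most $7168\gamma$ to $\sum_F\alpha_F/\tau_F$.

The remaining facets satisfy $\alpha_F/\tau_F\le512\,\alpha_F\tau_F/K$. By (6), they contribute at most $512$. This proves $N\le C\gamma$, and the bound on $\delta$ follows from (7). □

## APPENDIX D
## PROOF OF THEOREM 4

All mutual informations below are conditioned on $A$.

The product lattice $\Lambda^{r/K}$ is white and has the same $\sigma$ and $\delta$ as $\Lambda$. Running (4) through one orthonormal basis is the same as taking one step of (4) with this product lattice. Theorem 1 therefore applies to the present frames. Theorem 2 applies with block length $K$.

For $0<t<P$, write $x=x^{(1)}+x^{(2)}$, where the summands are independent Gaussian vectors with covariances $tI$ and $(P-t)I$. Let $I_t$ be the mutual information between source and data when the source covariance is $tI$. The chain rule gives

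$$rH=I(x^{(2)};y)+I_t. \tag{18}$$

*Part a).* Let $t<\sigma^2$. For a source of covariance $tI$, start (4) at zero. The second bound in (5) and the rate-distortion inequality give

$$\frac{I_t}r\ge\log\Big(1+\frac{R\sqrt t}{68\delta}\Big).$$

Next, put $\kappa=1-t/P$. Then $x^{(2)}-\kappa x$ is independent of $(x,y,A)$ and has covariance $\kappa tI$. If a decoder $\hat x$ has MSE $D$, then $\kappa\hat x$ estimates $x^{(2)}$ with MSE $\kappa^2D+\kappa t$. Hence

$$\frac1rI(x^{(2)};y)\ge\frac12\log\frac P{\kappa D+t}\ge\frac12\log\frac PD-\frac t{2D}.$$

By Theorem 2, $D\ge c_1\delta^2/(R(R+K))$ for a universal $c_1\in(0,1]$. Choose

$$\sqrt t=\frac{\eta\,\delta}{R+K},\qquad \eta=\frac{c_1}{136}.$$

By (7), $t<\sigma^2$. With $u=R/(R+K)$, (18) gives

$$\varepsilon\ge\log\Big(1+\frac{\eta u}{68}\Big)-\frac{\eta^2u}{2c_1}\ge\frac{\eta u}{272}.$$

*Part b).* Take $t=\delta^2/(3R(R+K))$, which is less than $\sigma^2$. By (13), $I_t\le C_0r$. By data processing,

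$$I(x^{(2)};y)\le I(x^{(2)};x)=\frac r2\log\frac Pt.$$

Inverting the first basis gives MSE $\sigma^2$. Applying (5) to the other $R-1$ bases, and using $\delta\ge\sigma$, gives $D\le(68\delta/R)^2$. For $R\ge K$ we conclude from (18) that

$$\varepsilon\le C_0+\tfrac12\log(D/t)\le C_0+\tfrac12\log(6\cdot68^2).$$

*Part c).* Bounding the differential entropy of $y$ by that of a Gaussian vector with the same covariance gives

$$H\le\tfrac12\log(1+PR/\sigma^2)+\tfrac R2\log(2\pi eG).$$

The best linear decoder has $D=P/(1+PR/\sigma^2)$, and the claim follows. □
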